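# Rotating Porcupine Neural Networks: All Local Optima are (Almost) Global

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feizi, Javadi, Zhang and Tse asked for a constraint on the weights of a neural network that removes bad local optima without destroying approximation power. Their Porcupine Neural Networks (PNNs) fix the line of every weight vector. Fixed lines cannot meet this goal, since subexponentially many of them fit a typical single neuron asymptotically no better than a constant does. Free lines cannot meet it either, since bad local optima are known to persist at every width. We show that it can be met by fixing only the angles between the lines and training a common rotation. We prove two results for the population risk with Gaussian inputs. First, there is a two-layer rotating PNN, of width depending only on $\epsilon$, whose local optima all have relative risk at most $\epsilon$ for every two-layer target with positive output weights, whatever its width and input dimension. The risk decays as $1/m$ in the dimension $m$ spanned by the lines, which is optimal. Second, a rotating PNN with two hidden layers, trained to predict both the label and its square, has risk at most $\epsilon$ at every local optimum for every $1$-Lipschitz bias-free relu target, of any depth and with weights of any sign. Its size depends only on $\epsilon$ and on the rank of the target's first layer. In both cases, every critical point with larger risk is a strict saddle, with a curvature bound independent of the input dimension.

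## 1 Introduction

Neural networks are trained by local search on a non-convex risk, and this risk has bad local optima even in the simplest models. They occur for two-layer relu networks with Gaussian inputs [2], and for some targets no amount of width removes them [3]. Feizi, Javadi, Zhang and Tse [1] proposed a different remedy: restrict the weights so that the landscape becomes benign while the restricted network still approximates an unrestricted one. In their Porcupine Neural Networks (PNNs), every weight vector stays on a line chosen before training. They described the landscape of this model and suggested that polynomially many lines give a good approximation.

That suggestion fails already for one target neuron (Proposition 1). In this paper, we show that the program of [1] succeeds after one change: the lines are allowed to move together as a rigid body. We fix lines in $\mathbb R^m$, where $m$ does not depend on the input dimension $d$, and we train an isometric embedding of $\mathbb R^m$ into the input space. We call the result a *rotating PNN*.

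In Section 5, we consider the targets of [1], which are two-layer networks with unit second-layer weights. We prove that every local optimum of a rotating PNN has relative risk $O(1/m)$. Nothing is assumed about the number of target neurons, their separation or their rank. The rate is optimal even among global optima of networks whose first layer has rank $m$.

In Section 6, we consider bias-free relu targets of any depth and with weights of any sign. Here the ordinary squared loss has flat saddles. We show that a second output, trained on the square of the label, removes them. If the first layer of the target has rank $k$, then $m=k+1$ is enough.

Both results come from one mechanism. A bias-free network is positively homogeneous. The conditional mean of the target, given the coordinates that the network sees, is usually not homogeneous, because averaging over the unseen coordinates smooths the target at a fixed scale. The network imitates this scale by using the norm of its input. It therefore puts weight on every direction of its subspace, including those that the target ignores. Turning such a direction towards a missing one lowers the risk at second order. In Section 7, we deduce that a second-order local search succeeds from every initialization in a number of iterations independent of $d$.

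Our networks have size exponential in a polynomial of $1/\epsilon$, or of $k/\epsilon$ for deep targets. Our guarantee is that local optima are within $\epsilon$ of zero risk, not that they are exactly global. As in [1], we study only the population risk.

### 1.1 Notation

The input is $x\sim\mathcal N(0,I_d)$. We write $|v|$ for the Euclidean norm of a vector, $\|X\|_F$ for the Frobenius norm of a matrix, and $\|f\|=(\mathbb E f(x)^2)^{1/2}$ for a function. The derivative in direction $b$ is $\partial_b$, and $x_b=\langle x,b\rangle$. A function $F$ is *$p$-homogeneous* if $F(tx)=t^pF(x)$ for all $t>0$. The law of the norm of a standard Gaussian vector in $\mathbb R^n$ is $\chi_n$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Unconstrained and Porcupine Neural Networks

We use two classes of targets. The class $\mathcal F_+$ consists of the networks

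$$f(x)=\sum_{j=1}^{k^*}\mathrm{relu}(\langle w_j^*,x\rangle),\qquad \sum_j|w_j^*|=1,$$

where $k^*$ is arbitrary. Positive output weights can be absorbed in the $w_j^*$. The normalization only fixes the scale. It gives $1/(2\pi)\le\|f\|^2\le 1/2$, so absolute and relative risks agree up to constant factors.

The class $\mathcal H_k$ consists of the $1$-Lipschitz, $1$-homogeneous functions that depend only on the projection of $x$ onto some subspace $V^*$ of dimension at most $k$. After division by its Lipschitz constant, every nonzero bias-free relu network whose first weight matrix has rank at most $k$ belongs to $\mathcal H_k$.

For unit vectors $u,v$ with $\langle u,v\rangle=s$, we have [16]

$$\mathbb E[\mathrm{relu}(x_u)\,\mathrm{relu}(x_v)]=\kappa(s):=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{2\pi}.$$

In terms of the kernel $\psi$ of [1], $\kappa(s)=(s+\psi(s))/4$. Differentiation gives

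$$\kappa'(s)=\mathbb P(x_u>0,\,x_v>0)\in[0,\tfrac12],\qquad \kappa''(s)=\frac1{2\pi\sqrt{1-s^2}}\ge\frac1{2\pi}.\tag{2.1}$$

A PNN in the sense of [1] is a network $h(x)=\sum_i\mathrm{relu}(\langle w_i,x\rangle)$ whose weights lie on $r$ fixed lines.

**Proposition 1.** *Fix any $r$ lines in $\mathbb R^d$, and let $\rho=\sqrt{2\log(4r)/d}$. For at least half of the unit vectors $v$, the target $f(x)=\mathrm{relu}(x_v)$ and every PNN $h$ on these lines satisfy*

$$\|h-f\|^2\ge\Big(1-\frac{(1+\pi\rho)^2}{\pi}\Big)\|f\|^2.$$

**Proof.** Given in Section 9.2.

If $r=e^{o(d)}$, the factor tends to $1-1/\pi$, which is the relative error of the best constant predictor. The Schur complement formula of [1] predicts a smaller error. That formula is obtained by setting the gradient to zero, so it does not apply when the non-negativity of the weight norms is an active constraint.

## 3 Rotating Porcupine Neural Networks

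Let $2\le m\le d$. If the input dimension is too small, one can append independent Gaussian coordinates. Fix unit vectors $u_1,\dots,u_r\in\mathbb R^m$. A *two-layer rotating PNN* is a network

$$h(x)=\sum_{i=1}^r\mathrm{relu}(\langle w_i,x\rangle),\qquad w_i=a_iAu_i,\quad a_i\ge0,\quad A\in\mathbb R^{d\times m},\ A^tA=I_m.\tag{3.1}$$

The trainable parameters are $A$ and $a$, and the risk is $L(A,a)=\|h-f\|^2$. Thus the angles between the weight vectors are prescribed, but their directions are not. For a fixed $A$, this is a PNN in which each neuron keeps its orientation.

More generally, a rotating PNN applies a fixed bias-free network to $A^tx$ and trains linear output weights $a$. Section 6 uses this form.

Throughout, $V$ is the range of $A$ and $P=AA^t$. For unit vectors $b\in V$ and $e\perp V$, let $R_\theta^{b,e}$ be the rotation of the plane spanned by $b,e$ that sends $b$ to $b\cos\theta+e\sin\theta$.

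**Definition 1.** A point $(A,a)$ is *$\eta$-stationary* if

- (S1) $L(A,a)\le\min_{a'}L(A,a')+\eta$, where $a'$ ranges over the feasible weights;
- (S2) $\frac{d^2}{d\theta^2}L(R_\theta^{b,e}A,a)\big|_{\theta=0}\ge-\eta$ for all unit vectors $b\in V$ and $e\perp V$.

The derivative exists by Lemma 4. The risk is convex in $a$, so first-order optimality in $a$ implies (S1) with $\eta=0$. Hence every local optimum is $\eta$-stationary for all $\eta\ge0$. A critical point that is not $\eta$-stationary is a strict saddle, with curvature below $-\eta$ along a plane rotation.

## 4 Related Work

For unconstrained two-layer relu networks with Gaussian inputs, reference [2] exhibits bad local optima. Reference [3] gives a target with three neurons for which they exist at every width of at least three. It also shows that a linear skip connection removes them when the target has positive output weights and its hidden weights lie in a plane. Other positive results need separated target neurons and a small initial risk [4], linearly independent target weights and a redesigned objective [5], or infinite width [6]. Proposition 1 is an elementary relative of the lower bounds for random features in [15].

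The closest work is reference [7]. It trains an orthonormal frame together with a non-parametric link function, and we use the same division of the parameters. It proves that the resulting landscape has no bad local minima. However, its saddles can be degenerate: gradient flow needs time of order $d^{s-1}$ to leave them, where $s$ depends on the Hermite expansion of the target. For relu networks with signed weights, $s$ is unbounded, and a similar obstruction applies to all methods that use only correlations with the label [8, 9]. We show that finite, homogeneous link functions make the bad saddles strict, uniformly over the target class and the dimension. For signed targets, the second output avoids the obstruction of [8, 9].

Reference [10] learns deep bias-free relu networks by filtered principal component analysis. Reference [11] extends this to Lipschitz homogeneous functions of $k$ directions, with complexity $\mathrm{poly}(d)\,2^{\mathrm{poly}(k/\epsilon)}$. Two ideas in Section 6 come from these papers: homogeneity yields second-moment information after a nonlinear transformation of the label, and progress can be measured by comparing $f(x)$ with $f(Px)$. Their algorithms use thresholds and conditioning. We show that the label and its square are enough, within one fixed least-squares objective. References [12, 13] learn positive two-layer networks in fully polynomial time by specialized algorithms. Our results concern the landscape and do not improve these running times.

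Finally, the use of a spare direction to produce negative curvature is familiar from low-rank semidefinite programming [14].

## 5 Population Risk Landscapes for Two-Layer Targets

We call $u_1,\dots,u_r$ a *$\delta$-net* if every unit vector of $\mathbb R^m$ is within distance $\delta$ of some $u_i$. The standard volume argument gives such a net with $r\le(1+2/\delta)^m$.

**Theorem 1.** *Consider the rotating PNN (3.1) on a $\delta$-net, where $\delta\le1$. Let $f\in\mathcal F_+$, and let $(A,a)$ be $\delta^2$-stationary.*

*(i) If $\delta\le1/(64m^2)$, then $L(A,a)\le12/m$.*

*(ii) If the weights of $f$ span a space of dimension less than $m$, then $L(A,a)\le65m\delta$.*

**Proof.** Given in Section 9.3.

By part (i), one network with $\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$ neurons has risk at most $\epsilon$ at all of its local optima, for all $d$ and all $f\in\mathcal F_+$. By part (ii), $(Ck/\epsilon)^{k+1}$ neurons suffice for targets of rank $k$.

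The rate in part (i) cannot be improved.

**Proposition 2.** *Let $d\ge51m$ and $f(x)=d^{-1}\sum_{j=1}^d\mathrm{relu}(x_j)$. Every bias-free relu network whose first weight matrix has rank at most $m$ has risk at least $1/(101m)$.*

**Proof.** Given in Section 9.4.

Thus, in the worst case over targets, the worst local optimum of a rotating PNN is within a constant factor of the best bias-free network of the same rank.

## 6 Population Risk Landscapes for Deep Targets

With signed targets, the ordinary squared loss does not have this property. Consider

$$f(x)=|x_1|+|x_2|-\frac{|x_1+x_2|+|x_1-x_2|}{\sqrt2},$$

an example of the type used in [8]. It is even and has mean zero. If $V$ is orthogonal to the first two coordinates, then $a=0$ satisfies the first- and second-order optimality conditions, although nothing has been learned.

We therefore add an auxiliary output. Let $\phi_1,\dots,\phi_r:\mathbb R^m\to\mathbb R$ be the last hidden layer of a fixed bias-free relu network. For unconstrained real weights $a_{p,i}$, define

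$$h_p(x)=\sum_{i=1}^r a_{p,i}\,\phi_i(A^tx)^p\quad(p=1,2),\qquad L(A,a)=\|h_1-f\|^2+\|h_2-f^2\|^2.\tag{6.1}$$

The prediction is $h_1$. The output $h_2$ is needed only during training.

**Definition 2.** The features $\phi_i$ are *$\delta$-complete* if the following holds for $p=1,2$. Every $p$-homogeneous function on $\mathbb R^m$ that is $4$-Lipschitz and bounded by $4$ on the unit sphere is within Gaussian $L^2$ distance $\delta$ of the span of $\phi_1^p,\dots,\phi_r^p$.

**Lemma 1.** *For $0<\delta\le 1$, there are $\delta$-complete features computed by a bias-free relu network with two hidden layers and at most $(m/\delta)^{Cm}$ neurons.*

**Proof.** Given in Section 9.5.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$, $m=k+1$, $0<\epsilon\le1/2$ and $\delta\le\exp(-(k/\epsilon)^{C_0})$. Consider (6.1) with $\delta$-complete features. For every $d\ge m$ and every $f\in\mathcal H_k$, every $\delta^2$-stationary point satisfies $L(A,a)\le\epsilon$. In particular, $\|h_1-f\|^2\le\epsilon$ at every local optimum.*

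**Proof.** Given in Section 9.7.

By Lemma 1, $\exp(\mathrm{poly}(k/\epsilon))$ neurons suffice. Neither this number nor the curvature bound $\delta^2$ depends on $d$, or on the depth and size of the target.

The proof rests on an exact formula for the curvature. Let $\Pi_p$ be the orthogonal projection in $L^2$ onto the $p$-homogeneous functions of $Px$. Since $m>k$, there is a unit vector $b\in V$ orthogonal to $V^*$. Let $e_1,\dots,e_q$ be an orthonormal basis of $E=(I-P)V^*$, the space of directions that the network misses. For a square-integrable function $h$ of $Px$, put

$$J_p(h)=\sum_{l=1}^q\frac{d^2}{d\theta^2}\,\mathbb E\big[h\big((R_\theta^{b,e_l})^tx\big)f(x)^p\big]\Big|_{\theta=0}.$$

Rotations preserve $\|h\|$. So the corresponding second derivatives of $\|h-f^p\|^2$ add up to $-2J_p(h)$.

**Lemma 2.** *The functional $J_p$ is linear, and $|J_p(h)|\le Cm^{3/2}\|h\|$. For $g_p=\Pi_p(f^p)$,*

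$$J_p(g_p)=\mathbb E\big[|Px|^2(\partial_bg_p)^2\big].$$

**Proof.** Given in Section 9.6.

At a stationary point, therefore, the best fits to $f$ and $f^2$ both nearly ignore $b$. We show that this forces two moments of $f$ to be nearly unchanged when noise is added in the missing directions. The variance caused by these directions is then small.

## 7 Local Search

Consider the following method, with $\eta=\delta^2$ and a fixed step size $\theta_0$. Start from any $A$.

1. Minimize $L(A,a)$ over $a$. This is a convex quadratic program whose size does not depend on $d$.
2. Among skew-symmetric $X$ with $\|X\|_F^2=2$, minimize the second derivative of $L(e^{\theta X}A,a)$ at $\theta=0$. This is an eigenvector computation.
3. If the minimum is at least $-\eta$, stop. Otherwise replace $A$ by the better of $e^{\pm\theta_0X}A$ and return to step 1.

**Corollary 1.** *In the setting of Theorem 1 or Theorem 2, there are $\theta_0>0$ and $N<\infty$, depending only on $\delta$ and the fixed features, such that the method stops within $N$ iterations. Its output satisfies the risk bound of the theorem. This holds for every $d$, every target and every initialization.*

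**Proof.** Given in Section 9.8.

## 8 Conclusion and Future Work

We have shown that one data-independent constraint, fixing the angles between the weight vectors, gives both a benign landscape and a good approximation. It covers all two-layer targets with positive output weights. With one auxiliary output, it covers Lipschitz bias-free relu targets of any depth whose first layer has bounded rank.

The main open question is the size of the network. Since positive two-layer targets can be learned in fully polynomial time [12, 13], one may ask for a constraint with the same landscape guarantee and width polynomial in $1/\epsilon$. Our proofs also rely on rotation invariance of the input and on homogeneity of the target, and we do not know how far either can be relaxed.

## 9 Proofs

Throughout this section, $y=Px$.

### 9.1 Preliminary Lemmas

We use the following standard facts. Reweighting the law $\chi_n$ by the $j$-th power of the variable gives $\chi_{n+j}$. Also $\mathbb E\chi_n^{-2}=1/(n-2)$ for $n>2$, $\mathrm{Var}(\chi_n)\le1$, and $\mathbb E\chi_n^3=(n+1)\mathbb E\chi_n$.

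**Lemma 3.** *If $F\in L^2$ is $p$-homogeneous, then*

$$\Pi_pF(y)=\mathbb E\,F\big(y+|y|\,Z/\chi\big),$$

*where the expectation is over independent $Z\sim\mathcal N(0,I-P)$ and $\chi\sim\chi_{m+2p}$.*

**Proof.** Call the right side $g$. It is $p$-homogeneous. Write $x=t\omega+Z$, where $t\sim\chi_m$ and $\omega$ is uniform on the unit sphere of $V$. For any $p$-homogeneous $\gamma\in L^2$ on $V$,

$$\mathbb E[\gamma F]=\mathbb E\big[t^{2p}\gamma(\omega)F(\omega+Z/t)\big]=\mathbb E[t^{2p}]\;\mathbb E\big[\gamma(\omega)F(\omega+Z/\chi)\big]=\mathbb E[\gamma g].$$

The same reweighting and Jensen's inequality give $\|g\|\le\|F\|$. Hence $g=\Pi_pF$. ∎

**Lemma 4.** *In the setting of Theorem 1 (where $p=1$) or Theorem 2, let $g:\mathbb R^m\to\mathbb R$ lie in the span of the features of degree $p$. For skew-symmetric $X$, let*

$$c(\theta)=\mathbb E\big[g(A^te^{-\theta X}x)f(x)^p\big].$$

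*Then $c$ is twice differentiable, and $c''(0)$ is a quadratic form in $X$. If $\|X\|_F^2\le2$, then $c''$ is $K\|g\|$-Lipschitz, where $K$ depends only on the features.*

**Proof.** By scaling, assume $\|X\|_F^2\le2$. By linearity, it suffices to treat each element $g$ of a fixed orthonormal basis of the span. Such a $g$ is continuous and piecewise polynomial on finitely many polyhedral cones. Its second distributional derivatives are therefore measures of polynomial growth. Consequently, if $g_s$ is a standard mollification at scale $s\le1$, the Gaussian expectation on $\mathbb R^m$ of $(1+|\cdot|)^4(|\nabla g_s|+\|\nabla^2g_s\|_F)$ is bounded uniformly in $s$.

Define $c_s$ using $g_s$. Differentiating twice and using rotation invariance, we get

$$c_s''(\theta)=\mathbb E\Big[\Big(\nabla^2g_s(A^tx)[A^tXx,A^tXx]+\langle\nabla g_s(A^tx),A^tX^2x\rangle\Big)f(e^{\theta X}x)^p\Big].$$

In both settings $f$ is $1$-Lipschitz, so $|f(e^{\theta X}x)-f(e^{\theta'X}x)|\le|\theta-\theta'|\,|Xx|$. For $p=2$, we also use $|f(x)|\le|P^*x|$, where $P^*$ projects onto $V^*$.

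The resulting bound on $|c_s''(\theta)-c_s''(\theta')|$ involves products of at most four factors $|Bx|$ with $\|B\|_F\le2\sqrt m$. Given $y$, each factor has conditional $L^4$ norm at most $C\sqrt m(1+|y|)$. By Hölder's inequality, $c_s''$ is Lipschitz with a constant independent of $s$, $d$, $A$ and $f$.

Finally, $c_s\to c$ locally uniformly. By the uniform Lipschitz bound, $c_s''$ is approximated by second differences of $c_s$, uniformly in $s$. So $c_s''$ converges locally uniformly, its limit is $c''$, and the claimed properties pass to the limit. ∎

**Lemma 5.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\Phi$ be holomorphic with $|\Phi|\le1$ on $\Omega=\{\sigma\in\mathbb C:|\arg\sigma|<\pi/4,\ 0<|\sigma|<4\}$. If $|\Phi|\le\beta$ on $[1,2]$, then $|\Phi(\sigma)|\le\beta^{c_0\sigma^3}$ for $0<\sigma<1$.*

**Proof.** We may assume $\beta\le1$. Let $u$ be the harmonic measure of $[1,2]$ in $\Omega\setminus[1,2]$. The two-constants theorem [17, Section 4.3] states that $|\Phi(\sigma)|\le\beta^{u(\sigma)}$.

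The function $u$ is positive and continuous, and it tends to $1$ at the slit. So $u\ge c_0$ on $[1/2,1)$ for some absolute $c_0>0$. For $\sigma\le1/2$, the open disc with center $\sigma$ and radius $\sigma/\sqrt2$ lies in $\Omega\setminus[1,2]$. Harnack's inequality gives

$$u(\sigma')\ge\frac{\sqrt2-1}{\sqrt2+1}\,u(\sigma)\ge\frac{u(\sigma)}8\qquad\text{for }\sigma'\in[\sigma/2,\sigma].$$

Iterating, we obtain $u(\sigma)\ge c_0\sigma^3$ on $(0,1)$. ∎

### 9.2 Proof of Proposition 1

The claim is trivial if $\rho\ge1$. For a fixed unit vector $u$ and a uniform $v$, we have $\mathbb P(|\langle u,v\rangle|>\rho)\le2e^{-d\rho^2/2}=1/(2r)$. So for at least half of all $v$, every unit vector on the lines has inner product at most $\rho$ with $v$.

Fix such a $v$, and let $T=\sum_i|w_i|=\sqrt{2\pi}\,\mathbb Eh\le\sqrt{2\pi}\|h\|$. By (2.1),

$$\mathbb E[hf]\le T\kappa(\rho)\le T\,\frac{1+\pi\rho}{2\pi}\le\frac{1+\pi\rho}{\sqrt{2\pi}}\|h\|.$$

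Hence $\|h-f\|^2\ge\|f\|^2-(1+\pi\rho)^2/(2\pi)$. The claim follows because $\|f\|^2=1/2$. ∎

### 9.3 Proof of Theorem 1

Write $f=\sum_jc_j\,\mathrm{relu}(\langle v_j,\cdot\rangle)$ with $|v_j|=1$, $c_j\ge0$ and $\sum_jc_j=1$. Let $\bar u_i=Au_i$ and $s_j=|(I-P)v_j|$. Define

$$S=\sum_jc_jv_jv_j^t,\qquad S_h=\sum_ia_i\bar u_i\bar u_i^t,\qquad \tau=\sum_jc_js_j^2.$$

Let $\lambda$ be the largest eigenvalue of $(I-P)S(I-P)$. This matrix has trace $\tau$, so $\lambda\le\tau$.

**Step 1: the best homogeneous fit is a positive network.** Let $g=\Pi_1f$. Let $Z'\sim\mathcal N(0,P)$ and $\chi\sim\chi_{m+2}$ be independent, and put

$$\zeta_j=Pv_j+s_jZ'/\chi.$$

For fixed $y\in V$, the variable $\langle v_j,y+|y|Z/\chi\rangle$ of Lemma 3 has the same law as $\langle\zeta_j,y\rangle$. Therefore

$$g(y)=\sum_jc_j\,\mathbb E_{\zeta_j}\mathrm{relu}(\langle\zeta_j,y\rangle),\qquad \mathbb E|\zeta_j|^2=|Pv_j|^2+s_j^2=1.\tag{9.1}$$

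Round the direction of each $\zeta_j$ to a nearest $\bar u_i$, keeping its length. Since $\|\mathrm{relu}(\langle w,\cdot\rangle)-\mathrm{relu}(\langle w',\cdot\rangle)\|\le|w-w'|$, this gives a feasible network within distance $\delta$ of $g$. By orthogonality, $L=\|h-g\|^2+\|g-f\|^2$ for every choice of $a$. So (S1) yields

$$\|h-g\|^2\le2\delta^2.\tag{9.2}$$

**Step 2: the network has weight in every direction of $V$.** For a unit vector $b$ and any $w\ne0$,

$$\sqrt{2\pi}\;\mathbb E\big[\mathrm{relu}(\langle w,x\rangle)(x_b^2-1)\big]=\langle w,b\rangle^2/|w|.$$

Take $b\in V$ and apply this to $h$ and to (9.1). Since $\|x_b^2-1\|=\sqrt2$, (9.2) gives

$$b^tS_hb\ge\sum_jc_j\,\mathbb E\frac{\langle\zeta_j,b\rangle^2}{|\zeta_j|}-2\sqrt{2\pi}\,\delta.$$

By Cauchy–Schwarz and $\mathbb E|\zeta_j|\le1$, the $j$-th expectation is at least $(\mathbb E|\langle\zeta_j,b\rangle|)^2$. By convexity and the symmetry of $Z'$, together with $\mathbb E\chi^{-1}\ge(m+2)^{-1/2}$,

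$$\mathbb E|\langle\zeta_j,b\rangle|\ge\max\Big\{|\langle v_j,b\rangle|,\ s_j\sqrt{\tfrac{2}{\pi(m+2)}}\Big\}.$$

Averaging the squares of the two bounds and using $m+2\le2m$, we find

$$b^tS_hb\ge\frac12b^tSb+\frac{\tau}{2\pi m}-2\sqrt{2\pi}\,\delta\qquad(b\in V,\ |b|=1).\tag{9.3}$$

**Step 3: the second-order condition.** Along $R_\theta^{b,e}$, the risk equals a constant minus $2c(\theta)$, where $c(\theta)=\sum_{i,j}a_ic_j\kappa(\langle R_\theta^{b,e}\bar u_i,v_j\rangle)$. For $u\in V$,

$$\langle R_\theta^{b,e}u,v\rangle=\langle u,v\rangle+\langle u,b\rangle\big(\langle v,e\rangle\sin\theta+\langle v,b\rangle(\cos\theta-1)\big).$$

By (2.1), $\kappa(s')\ge\kappa(s)+\kappa'(s)(s'-s)+(s'-s)^2/(4\pi)$ for $s,s'\in[-1,1]$. Apply this to $c(\theta)+c(-\theta)-2c(0)$, divide by $\theta^2$, and let $\theta\to0$. We obtain

$$c''(0)\ge\frac{(b^tS_hb)(e^tSe)}{2\pi}-\sum_{i,j}a_ic_j\,\kappa'(\langle\bar u_i,v_j\rangle)\langle\bar u_i,b\rangle\langle v_j,b\rangle.$$

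By (2.1), the last sum is $\mathbb E[\partial_bh\,\partial_bf]$. Condition (S2) says that $c''(0)\le\delta^2/2$. If $\lambda>0$, choose a unit vector $e\perp V$ with $e^tSe=\lambda$. Then

$$\frac{\lambda}{2\pi}\,b^tS_hb\le\mathbb E[\partial_bh\,\partial_bf]+\frac{\delta^2}2\qquad(b\in V,\ |b|=1).\tag{9.4}$$

**Step 4: in case (i), $\lambda\le3\pi/m$.** We may assume $\lambda\ge1/m$. Then $\tau\ge1/m$. Since $2\sqrt{2\pi}/64<1/(4\pi)$, (9.3) gives

$$S_h\succeq\frac12PSP+\frac{P}{4\pi m^2}.\tag{9.5}$$

Let $b_1,\dots,b_m$ be an orthonormal eigenbasis of $S_h$ on $V$. Divide (9.4) for $b_l$ by $b_l^tS_hb_l$ and sum over $l$. With inverses taken on $V$, this gives

$$\frac{\lambda m}{2\pi}\le\mathbb E\big\langle S_h^{-1/2}\nabla h,\ S_h^{-1/2}P\nabla f\big\rangle+2\pi m^3\delta^2.\tag{9.6}$$

Let $T=\sum_ia_i=\sqrt{2\pi}\,\mathbb Eh$. By (9.1) and (9.2), $T\le1+2\sqrt\pi\,\delta\le1.02$. For almost every $x$ and every vector $w$, Cauchy–Schwarz gives

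$$|\langle w,\nabla f\rangle|\le\sum_jc_j|\langle w,v_j\rangle|\le\sqrt{w^tSw},\qquad|\langle w,\nabla h\rangle|\le\sqrt{T\,w^tS_hw}.\tag{9.7}$$

Take $w=S_h^{-1/2}b$, where $b$ ranges over the unit vectors of $V$. Then $|S_h^{-1/2}\nabla h|\le\sqrt T$, and by (9.5), $|S_h^{-1/2}P\nabla f|\le\sqrt2$. The right side of (9.6) is thus at most $\sqrt{2.04}+0.001<3/2$. Hence $\lambda\le3\pi/m$.

**Step 5: proof of (i).** Let $G=\mathbb E[f\mid y]$. By (9.7), $|(I-P)\nabla f|^2\le\lambda$ almost everywhere. The Gaussian Poincaré inequality, applied conditionally on $y$, gives $\|f-G\|^2\le\lambda$.

We have $G(y)=\mathbb Ef(y+Z)$ and $g(y)=\mathbb Ef(y+|y|Z/\chi)$. Comparing them neuron by neuron gives $|G(y)-g(y)|\le\mathbb E_\chi\big|1-|y|/\chi\big|$. Since $\mathbb E\chi^{-1}=\mathbb E\chi_m/m$ and $\mathbb E\chi^{-2}=1/m$,

$$\|G-g\|^2\le\mathbb E\big(1-|y|/\chi\big)^2=\frac{2\,\mathrm{Var}(\chi_m)}m\le\frac2m.$$

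By orthogonality,

$$L=\|h-g\|^2+\|g-G\|^2+\|G-f\|^2\le2\delta^2+\frac{2+3\pi}m\le\frac{12}m.$$

**Step 6: proof of (ii).** Since $f\circ P$ is a $1$-homogeneous function of $y$,

$$\|f-g\|\le\|f-f\circ P\|\le\sum_jc_js_j\le\sqrt\tau.$$

So $L\le\tau+2\delta^2\le\tau+m\delta$, and it suffices to prove $\tau\le64m\delta$.

Suppose that $\tau>64m\delta$. By the rank assumption, $\lambda\ge\tau/m$, and there is a unit vector $b\in V$ orthogonal to all weights of $f$. For this vector, $\partial_bf=0$, and (9.3) gives $b^tS_hb\ge\tau/(4\pi m)$. Then (9.4) gives $\tau^2\le4\pi^2m^2\delta^2$, a contradiction. ∎

### 9.4 Proof of Proposition 2

The network is a $1$-homogeneous function $h$ of $y=Px$, for some projection $P$ of rank $m$. The projection of the constant $1$ onto such functions is $|y|\,\mathbb E\chi_m/m$, with squared error $\mathrm{Var}(\chi_m)/m$. Moreover,

$$\mathrm{Var}(\chi_m)\ge\frac{\mathrm{Cov}(\chi_m,\chi_m^2)^2}{\mathrm{Var}(\chi_m^2)}=\frac{(\mathbb E\chi_m)^2}{2m}\ge\frac{m-1}{2m}\ge\frac14.$$

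The target has mean $1/\sqrt{2\pi}$ and variance at most $1/(2d)$. Since $d\ge16\pi m$,

$$\|h-f\|\ge\frac1{\sqrt{8\pi m}}-\frac1{\sqrt{2d}}\ge\frac1{\sqrt{32\pi m}}.$$

The claim follows from $32\pi<101$. ∎

### 9.5 Proof of Lemma 1

Divide each facet of $[-1,1]^m$ into $n^{m-1}$ equal cubes. Let $Q_i$ be the cone over the $i$-th cube, and let $o_i$ be the center of that cube. The cone is defined by $2m-2$ homogeneous linear inequalities $\ell_{ij}\le0$. On it, the maximum norm equals a signed coordinate $\ell_i$. Put

$$\phi_i=\mathrm{relu}\Big(\mathrm{relu}(\ell_i)-\Lambda\sum_j\mathrm{relu}(\ell_{ij})\Big).$$

As $\Lambda\to\infty$, dominated convergence gives $\phi_i^p\to\ell_i^p\mathbf 1_{Q_i}$ in $L^2$.

Let $\gamma$ be a function as in Definition 2. On $[-1,1]^m$, it is bounded by $4m$ and is $C\sqrt m$-Lipschitz. For nonzero $w\in Q_i$,

$$|\gamma(w)-\gamma(o_i)\ell_i(w)^p|=\ell_i(w)^p\,\big|\gamma(w/\ell_i(w))-\gamma(o_i)\big|\le Cm|w|^p/n.$$

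So $\sum_i\gamma(o_i)\ell_i^p\mathbf 1_{Q_i}$ is within distance $Cm^2/n$ of $\gamma$. Choose $n$ of order $m^2/\delta$ to make this at most $\delta/2$. The coefficients are bounded by $4m$, so one value of $\Lambda$ makes the remaining error at most $\delta/2$ for all $\gamma$ and both $p$. The network has at most $4m^2n^{m-1}$ neurons. ∎

### 9.6 Proof of Lemma 2

If $q=0$, then $g_p=f^p$ and both sides vanish. Assume $q\ge1$, and let $F=f^p$. Write $y=y'+x_bb$, and let $z$ be the projection of $x$ onto $E$. Since $V^*\subseteq V\oplus E$ and $b\perp V^*$, the function $F$ depends only on $(y',z)$.

**The functional.** Fix $e=e_l$. The rotation replaces the argument $x_b$ of $h$ by $x_b\cos\theta+x_e\sin\theta$ and leaves $y'$ unchanged. Expand $h=\sum_n\hat h_n(y')\mathrm{He}_n(x_b)/n!$ in Hermite polynomials, where $\hat h_n=\mathbb E[h\,\mathrm{He}_n(x_b)\mid y']$. Mehler's formula gives

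$$\mathbb E\big[\mathrm{He}_n(x_b\cos\theta+x_e\sin\theta)\mid x_e\big]=\sin^n\theta\;\mathrm{He}_n(x_e).$$

Since $F$ does not depend on $x_b$, the correlation after the rotation is

$$\sum_n\frac{\sin^n\theta}{n!}\,\mathbb E\big[\hat h_n(y')\,\mathrm{He}_n(x_e)F\big].$$

This is a power series in $\sin\theta$ with coefficients bounded by $\|h\|\|F\|$. Only $n=2$ contributes to its second derivative at $0$. Summing over $l$, we get

$$J_p(h)=\mathbb E\big[h\,(x_b^2-1)(|z|^2-q)F\big].\tag{9.8}$$

Linearity is now clear. The bound on $J_p$ follows from Hölder's inequality and $|f(x)|\le|P^*x|$.

**The identity.** Let $\xi_p=Z/\chi$, where $Z$ is standard Gaussian in $E$ and $\chi\sim\chi_{m+2p}$ is independent of it. Note that $\mathbb E|\xi_p|^2=q/(m+2p-2)\le1$. For $y\in V$ and $\sigma>0$, define

$$H_p(y,\sigma)=\mathbb E\,F(y+\sigma\xi_p),\qquad H_p'=\partial_\sigma H_p.$$

By Lemma 3, $g_p(y)=H_p(y,|y|)$. Since $f$ is $1$-Lipschitz and $f(0)=0$, it follows that $g_p$ is $4$-Lipschitz and bounded by $4$ on the unit sphere of $V$. The function $H_p(y,\sigma)$ does not depend on $x_b$, so

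$$\partial_bg_p(y)=\frac{x_b}{|y|}H_p'(y,|y|).\tag{9.9}$$

Take $h=g_p$ in (9.8) and integrate by parts, first in $x_b$ and then in $z$. This is valid because $g_p$ and $F$ are locally Lipschitz with gradients of polynomial growth. We obtain

$$J_p(g_p)=\mathbb E\big[x_b\,\partial_bg_p\cdot D\big],\qquad D=\langle z,\nabla_zF\rangle.$$

The factor $x_b\,\partial_bg_p$ is a square-integrable, $p$-homogeneous function of $y$. We may therefore replace $D$ by $\Pi_pD$. The function $D$ is also $p$-homogeneous, so Lemma 3 gives

$$\Pi_pD(y)=\mathbb E\big\langle|y|\xi_p,\nabla_zF(y+|y|\xi_p)\big\rangle=|y|\,H_p'(y,|y|).$$

Together with (9.9), this yields

$$J_p(g_p)=\mathbb E\big[x_b^2\,H_p'(y,|y|)^2\big]=\mathbb E\big[|y|^2(\partial_bg_p)^2\big].\tag{9.10}$$

This proves the lemma. ∎

### 9.7 Proof of Theorem 2

We keep the notation of Section 9.6.

**Step 1: consequences of stationarity.** By orthogonality, $L=\sum_p(\|h_p-g_p\|^2+\|g_p-f^p\|^2)$. Each $g_p$ is $4$-Lipschitz and bounded by $4$ on the unit sphere of $V$. Completeness of the features and (S1) therefore give

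$$\sum_p\|h_p-g_p\|^2\le3\delta^2.\tag{9.11}$$

If $q=0$, then $g_p=f^p$ and we are done. Assume $q\ge1$. Summing (S2) over $e_1,\dots,e_q$ gives $\sum_pJ_p(h_p)\le q\delta^2/2$. By Lemma 2, (9.10) and (9.11),

$$\sum_p\mathbb E\big[x_b^2\,H_p'(y,|y|)^2\big]\le Cm^{3/2}\delta.\tag{9.12}$$

**Step 2: $H_p$ is nearly constant for $1\le\sigma\le2$.** Write $y'=\rho\omega$, where $\rho\sim\chi_{m-1}$ and $\omega$ is uniform on the unit sphere of $V\cap b^\perp$. Put $s=x_b/\rho$. By homogeneity, $H_p'(y,|y|)=\rho^{p-1}H_p'(\omega,\sqrt{1+s^2})$. So the $p$-th term of (9.12) equals

$$\mathbb E_\omega\int_{\mathbb R}W_p(s)\,s^2H_p'\big(\omega,\sqrt{1+s^2}\big)^2ds,\qquad W_p(s)=\frac{\mathbb E\big[\rho^{2p+1}e^{-\rho^2s^2/2}\big]}{\sqrt{2\pi}}.$$

The event $1/2\le\rho\le2\sqrt m$ has probability at least $1/3$. Hence $W_p(s)\ge e^{-Cm}$ for $0\le s\le\sqrt3$. Define

$$\beta(\omega)=\sum_p\int_1^2|H_p'(\omega,\sigma)|\,d\sigma.$$

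Under the substitution $\sigma=\sqrt{1+s^2}$, we have $d\sigma\le s\,ds$. Cauchy–Schwarz and (9.12) then give

$$\mathbb E\beta(\omega)\le e^{Cm}\sqrt\delta.\tag{9.13}$$

**Step 3: continuation to small $\sigma$.** With $n=m+2p$, the vector $\sigma\xi_p$ has the multivariate Student density

$$\pi_n(\sigma,z)=C_{n,q}\,\sigma^n(\sigma^2+|z|^2)^{-(n+q)/2},\qquad z\in E,$$

where $C_{n,q}$ is a normalizing constant. For $\sigma$ in the sector $\Omega$ of Lemma 5, we have $\mathrm{Re}\,\sigma^2>0$, and so

$$\big|\sigma^2+|z|^2\big|\ge(|\sigma|^2+|z|^2)/\sqrt2.$$

Thus $H_p(\omega,\sigma)=\int f(\omega+z)^p\,\pi_n(\sigma,z)\,dz$ extends holomorphically to $\Omega$, where

$$|H_p(\omega,\sigma)|\le2^{(n+q)/4}\,\mathbb E(1+|\sigma||\xi_p|)^p\le e^{Cm}.$$

Fix $\sigma_0\in(0,1/2]$, to be chosen later, and let $\alpha=c_0\sigma_0^3$. The function $H_p(\omega,\cdot)-H_p(\omega,1)$ is bounded by $\beta(\omega)$ on $[1,2]$ and by $2e^{Cm}$ on $\Omega$. After dividing by the latter bound, Lemma 5 gives

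$$|H_p(\omega,\sigma_0)-H_p(\omega,1)|\le e^{Cm}\beta(\omega)^\alpha.$$

The Lipschitz property gives $|H_p(\omega,\sigma_0)-f(\omega)^p|\le3\sigma_0$. Therefore

$$\sup_{1\le\sigma\le2}|H_p(\omega,\sigma)-f(\omega)^p|\le B(\omega):=3\sigma_0+\beta(\omega)+e^{Cm}\beta(\omega)^\alpha.\tag{9.14}$$

By (9.13) and Jensen's inequality, $\mathbb EB(\omega)\le3\sigma_0+e^{Cm}\delta^{\alpha/2}$. Hence there is an absolute constant $C_1$ such that

$$\mathbb EB(\omega)\le4\sigma_0\qquad\text{whenever}\qquad\delta\le\exp(-C_1m\sigma_0^{-4}).\tag{9.15}$$

We assume this bound on $\delta$ from now on.

**Step 4: from two moments to a variance.** Define

$$\Psi(\omega,\sigma)=\mathbb E\big(f(\omega+\sigma\xi_2)-f(\omega)\big)^2.$$

The functions $H_1$ and $H_2$ use different Student densities, which we must relate. Direct differentiation shows that $n\pi_n-\sigma\partial_\sigma\pi_n$ is a constant multiple of $\pi_{n+2}$. Integration over $z$ shows that the multiple is $n$. Taking $n=m+2$, we get $\mathbb Ef(\omega+\sigma\xi_2)=H_1-\sigma H_1'/(m+2)$. Hence

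$$\Psi=\big(H_2-f(\omega)^2\big)-2f(\omega)\big(H_1-f(\omega)\big)+\frac{2\sigma f(\omega)H_1'}{m+2}.\tag{9.16}$$

For $1\le\sigma\le1+1/m$, we have $\pi_{m+4}(1,z)\le\sigma^q\pi_{m+4}(\sigma,z)\le3\pi_{m+4}(\sigma,z)$. So $\Psi(\omega,1)\le3\Psi(\omega,\sigma)$ on this interval. Average (9.16) over the interval, and use $|f(\omega)|\le1$, (9.14) and $\beta\le B$. This gives $\Psi(\omega,1)\le CB(\omega)$, and therefore

$$\mathbb E\Psi(\omega,1)\le C\sigma_0.\tag{9.17}$$

**Step 5: return to Gaussian inputs.** Let

$$\Delta=f(x)-f(Px)=\rho\big(f(\omega+z/\rho)-f(\omega)\big).$$

Reweighting $\chi_{m-1}$ by $\rho^5$ gives $\chi_{m+4}$. So, by (9.17),

$$\mathbb E[\rho^3\Delta^2]=\mathbb E[\rho^5]\;\mathbb E\Psi(\omega,1)\le Cm^{5/2}\sigma_0.$$

Moreover, $|\Delta|\le|z|$, the variables $z$ and $\rho$ are independent, and $\mathbb P(\rho\le t)\le t$. Splitting at $\rho=t:=\sigma_0^{1/4}$, we obtain

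$$\|\Delta\|^2\le qt+t^{-3}\,\mathbb E[\rho^3\Delta^2]\le Cm^{5/2}\sigma_0^{1/4}.$$

Both $f$ and $f\circ P$ have $L^6$ norm at most $C\sqrt m$. By Cauchy–Schwarz and Hölder's inequality,

$$\|f^2-(f\circ P)^2\|^2\le\|\Delta\|\cdot\big\|\Delta\,(f+f\circ P)^2\big\|\le Cm^{3/2}\|\Delta\|.$$

Since $(f\circ P)^p$ is a $p$-homogeneous function of $y$, we have $\|g_p-f^p\|\le\|(f\circ P)^p-f^p\|$. With (9.11), we conclude that

$$L\le3\delta^2+C_2m^3\sigma_0^{1/8}$$

for an absolute constant $C_2\ge1$. Choose $\sigma_0=(\epsilon/(2C_2m^3))^8$. Since $k/\epsilon\ge2$ and $m\le2k$, a sufficiently large absolute $C_0$ ensures both the condition in (9.15) and $3\delta^2\le\epsilon/2$. Then $L\le\epsilon$. ∎

### 9.8 Proof of Corollary 1

After step 1, each output is the projection of its target $f^p$ onto a closed convex cone. Its norm is therefore at most $\|f^p\|\le Cm$, and $L\le Cm^2$. By Lemma 4, the second derivative of $\theta\mapsto L(e^{\theta X}A,a)$ is $K'$-Lipschitz, where $K'$ depends only on the features.

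Take $\theta_0=\eta/K'$. If the method does not stop, the linear Taylor term is non-positive for one of the two signs of the step. For that sign, the risk decreases by at least

$$\frac{\eta\theta_0^2}2-\frac{K'\theta_0^3}6=\frac{\eta^3}{3K'^2}.$$

Step 1 never increases the risk. So the method stops within $1+Cm^2K'^2/\eta^3$ iterations. The generator $eb^t-be^t$ of $R_\theta^{b,e}$ has squared Frobenius norm $2$, so the final point is $\eta$-stationary. Theorem 1 or Theorem 2 now applies. ∎
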